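\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\Span}{\texttt{Span}}
\newcommand{\Upd}{\texttt{Update}}
\newcommand{\Stab}{\texttt{Stabilize}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
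\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Update-and-Stabilize for Semidefinite Programming:\\
Eventual Quadratic Convergence on Every Solvable Instance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider semidefinite programs, including the minimum-norm-point problem over spectrahedra. The known superlinearly convergent methods with polynomial work per iteration require a regularity condition, such as strict complementarity or nondegeneracy. We give an algorithm that only requires an optimal solution to exist. It uses polynomially many real arithmetic operations per iteration and, after an initial phase, converges quadratically to an exact optimal solution of maximum rank. The length of the initial phase depends on the instance but not on the accuracy. Our bound on it is exponential in the singularity degree and polylogarithmic in a condition number.

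The algorithm carries the update-and-stabilize scheme of Fujishige, Kitahara, and V\'egh over to the semidefinite cone. It rests on a rigidity theorem: the minimal face of every feasible semidefinite system is a nonsingular zero of a system of equations of polynomial size.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Sy^n$ be the space of real symmetric $n\times n$ matrices. A \emph{spectrahedron} $\cS\subseteq\Sy^n$ is the set of positive semidefinite solutions to a system of linear equations. We study the minimum-norm-point problem
\begin{equation}\label{eq:P}\tag{P}
\text{Minimize }\tfrac12\|\cA(X)-b\|^2\text{ subject to }X\in\cS\, ,
\end{equation}
where $\cA:\Sy^n\to\R^m$ is linear and $b\in\R^m$. We also study the semidefinite program (SDP), in which a linear function is minimized over $\cS$. If $\cS$ consists of the nonnegative diagonal matrices, then \eqref{eq:P} is the nonnegative least squares (NNLS) problem.

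For NNLS and its box constrained version, Fujishige, Kitahara, and V\'egh \cite{FKV} alternate between two kinds of steps. \emph{Update} steps make steady progress. \emph{Stabilizing} steps treat the currently tight inequalities as equations and solve the resulting linear system. Once the updates have revealed the correct face, stabilization gives an exact optimum, however degenerate the instance is. We ask how much of this survives over the semidefinite cone.

Finite termination is impossible with arithmetic operations, since rational instances can have irrational solutions. Already for approximating $\sqrt2$ within $\varepsilon$, one needs $\Omega(\log\log(1/\varepsilon))$ operations.\footnote{The numerators and denominators obtained from fixed rationals by $s$ operations are at most $2^{O(2^s)}$, whereas $|p/q-\sqrt2|=\Omega(q^{-2})$.} The natural goal is therefore quadratic convergence. Fast local convergence is known for SDP under strict complementarity together with primal and dual nondegeneracy \cite{AHO}. Superlinear convergence also holds with strict complementarity in the absence of nondegeneracy \cite{LSZ}, and with nondegeneracy in the absence of strict complementarity \cite{ChanSun}.

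The difficulty in the general case can be seen on the familiar system
\begin{equation}\label{eq:chain}
x_{i+1}\ge x_i^2\quad(i=1,\dots,p)\, ,\qquad x_{p+1}=0\, ,
\end{equation}
whose inequalities are $2\times2$ semidefinite constraints. The only solution is $x=0$. A violation of the last equation by $\eta$ allows $x_1=\eta^{2^{-p}}$, so a small residual says little about the distance to the solution. Knowing the tight constraints does not help Newton's method either, since the corresponding equations have a root of multiplicity $2^p$. In general, such behaviour can occur on the primal and dual sides at the same time, and in an unknown irrational basis.

\medskip

We show that no regularity condition is needed. For every instance of \eqref{eq:P} or SDP that has an optimal solution, our algorithm produces matrices $X_1,X_2,\dots$ with
\begin{equation}\label{eq:rate}
X_k\succeq0\quad\text{and}\quad\|X_k-X^*\|\le 2^{-2^{k-k_0}}\qquad\text{for all }k\ge k_0\, ,
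\end{equation}
where $X^*$ is an exact optimal solution of maximum rank (Theorems~\ref{thm:main} and~\ref{thm:opt}). Each iteration uses a number of real arithmetic operations and comparisons that is polynomial in the dimensions. Thus, we get within distance $\varepsilon$ of $X^*$ in $k_0+O(\log\log(1/\varepsilon))$ iterations. Slater's condition may fail, and there may be a duality gap. To our knowledge, no method with polynomial work per iteration was known to converge superlinearly in this generality.

The number $k_0$ depends on the instance. We bound it in terms of the singularity degree and a condition number of an associated feasibility problem. This bound is not polynomial in the input size, and so we do not obtain a polynomial algorithm for deciding semidefinite feasibility. The algorithm needs no knowledge of these parameters or of the rank of $X^*$.

\paragraph{Overview of the algorithm}
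All our problems reduce to finding a positive semidefinite matrix of maximum rank in a linear subspace $L\subseteq\Sy^n$. The range $V$ of such a matrix describes the \emph{minimal face} of the problem, and it plays the role of the optimal support in NNLS. We maintain an estimate $Z$ of the orthogonal projector onto $V$.

A major cycle begins with one step of a simple interior point method. Its purpose is to bring $Z$ close to the projector eventually. The minor cycles then construct a system of equations for $V$. They work with a chain of subspaces $F_0\subset F_1\subset\dots\subset F_h$, where $F_0$ is the current estimate of $V$. The meaning of the chain is that the equations collected so far allow $F_i$ to move, to first order, only inside $F_{i+1}$. Initially the chain is $F_0\subset\R^n$, which imposes no restriction. Each minor cycle shrinks the chain by linear algebra, and every linear dependence met on the way is recorded as an equation. If $F_0=V$, then after at most $n^2$ minor cycles the chain consists of $F_0$ alone, and so $F_0$ cannot move at all. The major cycle ends with one Gauss--Newton step on the recorded equations.

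\paragraph{Rigidity of the minimal face}
The heart of the paper is Theorem~\ref{thm:rigid}, which asserts that the Jacobian of these equations at $V$ has full column rank. There are two parts to the proof. First, a tangent vector of the equations induces an infinitesimal symmetry of a graded version of $L$. Second, symmetries can be exponentiated. If they generate the whole chain from $V$, then the graded version of $L$ contains a matrix that is positive definite on $F_h$. Positive definiteness is an open condition, so $L$ contains such a matrix as well. The maximality of $V$ then forces $h=0$. The argument uses neither dual solutions nor facial reduction certificates.

The closest earlier result we know is by Kolmogorov, Naldi, and Zapata \cite{KNZ}. From a good approximation of a maximum rank solution, they construct polynomial equations that have a correct solution as an \emph{isolated} real zero. For Newton's method we need a \emph{nonsingular} zero. General isolated complex zeros can be made nonsingular by \emph{deflation}, which repeatedly adds rank conditions on the Jacobian \cite{LVZ}, and Lecerf \cite{Lecerf} gave a quadratically convergent iteration for multiple roots. The general cost bounds for these methods grow with the multiplicity, which is exponential in \eqref{eq:chain}. We take from deflation the idea of turning observed rank deficiencies into equations. The new point is that for SDP, polynomially many rank conditions on matrices of polynomial size suffice.

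\subsection{Further related work}

Facial reduction is due to Borwein and Wolkowicz \cite{BW}. Sturm \cite{Sturm} proved the H\"older error bound in terms of the singularity degree that we use for the initial phase, and Sremac, Woerdeman, and Wolkowicz \cite{SWW} related large singularity degree to slow convergence of central paths. Basu and Mohammad-Nezhad \cite{BM} restore the analyticity of the central path without strict complementarity by a reparametrization, with exponential complexity bounds.

Real algebraic methods achieve $\log\log(1/\varepsilon)$ dependence on the accuracy, multiplied by a factor that is exponential in the number of variables \cite{Renegar}; see \cite{PK} for exact algorithms for SDP. Since the algebraic degree of SDP is exponential \cite{NRS}, passing to a univariate minimal polynomial does not remove this factor.

In the polyhedral case, Disser and Mosis \cite{DM} showed that Wolfe's method with its original insertion rule and the Lawson--Hanson algorithm can take exponentially many steps. A strongly polynomial algorithm for linear programming has recently been announced; see the account by Fearnley \cite{Fearnley}. We do not use these results.

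Some of our tools are standard elsewhere. The graded version of $L$ is an initial subspace, as in Gr\"obner degenerations. Our invariant on chains has the form of Griffiths transversality, and the iteration on subspaces resembles the Wong sequences of a matrix pencil \cite{Wong}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
For matrices we use the inner product $\pr{X}{Y}=\tr(X^\top Y)$ and its norm $\|\cdot\|$. The largest absolute value of an entry of $X$ is $\mx{X}$. The $r$th largest eigenvalue of $X\in\Sy^n$ is $\lambda_r(X)$. All projectors are orthogonal. A matrix $X$ is \emph{supported on} a subspace $F\subseteq\R^n$ if $X=QXQ$ for the projector $Q$ onto $F$. A linear map on $\Sy^n$ is stored by its coefficients with respect to the entries $X_{ij}$, $i\le j$. An \emph{operation} is an exact addition, subtraction, multiplication, division, or comparison of real numbers.

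\subsection{The minimal face and error bounds}

Let $L\subseteq\Sy^n$ be a linear subspace, given by the projector $\Pi:\Sy^n\to\Sy^n$ onto $L^\perp$, and let
\[
\cK:=\{X\in L\mid X\succeq0\}\, .
\]
The range of a sum of positive semidefinite matrices is the sum of their ranges. Hence, among the ranges of the matrices in $\cK$ there is one that contains all others. We call it the \emph{maximum range} of $L$ and denote it by $V$. Let $r:=\dim V$, and let $Q^*$ be the projector onto $V$.

\begin{theorem}[Sturm \cite{Sturm}]\label{thm:sturm}
Let $d\le n$ be the singularity degree of $L$, that is, the least number of facial reduction steps needed to reach the minimal face. There is a constant $c$, depending on $L$, such that $\dist(Y,\cK)\le c\,\|\Pi Y\|^{2^{-d}}$ for all $Y\succeq0$ with $\tr Y\le2n$.
\end{theorem}

\subsection{Chains and their refinement}\label{sec:chains}

A \emph{chain} of length $h\ge0$ is a sequence of subspaces $F_0\subsetneq F_1\subsetneq\dots\subsetneq F_h\subseteq\R^n$. We set $F_{-1}:=\{0\}$, and $F_i:=F_h$ for $i>h$. Let $Q_i$ be the projector onto $F_i$. Then $P_i:=Q_i-Q_{i-1}$ is the projector onto $E_i:=F_i\cap F_{i-1}^\perp$, and $P_i=0$ for $i>h$.

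The \emph{component of degree $q$} of a matrix $X\in\Sy^n$ is
\[
X^{[q]}:=\sum_{i+j=q}P_iXP_j\, .
\]
For $q\ge0$, we define
\[
W_q:=\Big\{X\in\Sy^n\mid X=\sum_{p\le q}X^{[p]}\Big\}\, ,\qquad
L_q:=L\cap W_q\, ,\qquad
G_q:=\{X^{[q]}\mid X\in L_q\}\, .
\]
The \emph{graded subspace} of the chain is $G:=G_0\oplus\dots\oplus G_{2h}$. All matrices in $W_q$ and in $G$ are supported on $F_h$. The space $L_0=G_0$ consists of the matrices in $L$ that are supported on $F_0$.

A \emph{shift} is a matrix $N\in\R^{n\times n}$ with $N=\sum_iP_{i+1}NP_i$; in particular, it maps $E_i$ into $E_{i+1}$. The shifts that preserve $G$ form the linear space
\begin{equation}\label{eq:N}
\cN:=\{N\mid N\text{ is a shift, and }NY+YN^\top\in G\text{ for all }Y\in G\}\, .
\end{equation}

\begin{definition}\label{def:refine}
Let $F'_0:=F_0$, and
\begin{equation}\label{eq:refine}
F'_{i+1}:=F_i+\spn\{Nv\mid N\in\cN,\ v\in E_i\}\qquad(i\ge0)\, .
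\end{equation}
Let $h'$ be the smallest index with $\dim F'_{h'+1}\le\dim F'_{h'}$. The \emph{refinement} of the chain is $F'_0\subsetneq\dots\subsetneq F'_{h'}$. The chain is \emph{saturated} if $F'_{i+1}=F_{i+1}$ for all $i<h$.
\end{definition}

Note that $F'_i\subseteq F_i\subseteq F'_{i+1}$ for all $i$, and $F'_{i+1}=F_h$ for $i\ge h$. Thus, the refinement is a chain, $F'_{h'+1}=F'_{h'}$, and $h'\le h+1$. The next lemma is the only place in the proof of rigidity where semidefiniteness is used.

\begin{lemma}\label{lem:saturated}
A saturated chain with $F_0=V$ has length $0$.
\end{lemma}
\begin{proof}
Let $Y\in G$ be a positive semidefinite matrix whose range $U$ is the maximum range of $G$. Since $\cK\subseteq L_0\subseteq G$, we have $E_0=V\subseteq U$.

Let $N\in\cN$. The space $G$ is invariant under the linear map $X\mapsto NX+XN^\top$, and therefore under its exponentials $X\mapsto e^{sN}Xe^{sN^\top}$, $s\in\R$. The matrix $e^{sN}Ye^{sN^\top}\in G$ is positive semidefinite with range $e^{sN}U$. Hence $e^{sN}U\subseteq U$, and differentiating at $s=0$ gives $NU\subseteq U$. As the chain is saturated, $E_{i+1}$ is spanned by the spaces $NE_i$, $N\in\cN$. By induction, $U$ contains every $E_i$. Thus, $Y$ is positive definite on $F_h$.

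Write $Y=\sum_qX_q^{[q]}$ with $X_q\in L_q$. For $s>0$, let
\[
X(s):=\sum_qs^qX_q\in L\qquad\text{and}\qquad D_s:=\sum_is^{-i}P_i\, .
\]
Then,
\[
D_sX(s)D_s=\sum_q\sum_{p\le q}s^{q-p}X_q^{[p]}\ \longrightarrow\ Y\qquad\text{as }s\to0\, .
\]
The matrix $X(s)$ is supported on $F_h$, and $D_s$ is invertible on $F_h$. For small $s$, we conclude that $X(s)\in\cK$ has range $F_h$. The maximality of $V$ yields $F_h=V$.
\end{proof}

\begin{lemma}\label{lem:collapse}
Starting from any chain with $F_0=V$, at most $n^2$ refinements lead to the chain of length $0$.
\end{lemma}
\begin{proof}
A refinement keeps $F_0$ and replaces every $F_i$ by a subspace of $F'_i\subseteq F_i$. If $h>0$, the chain is not saturated by Lemma~\ref{lem:saturated}, so $F'_i\ne F_i$ for some $1\le i\le h\le n$. Hence, the nonnegative integer $\sum_{i=1}^n\dim F_i\le n^2$ decreases.
\end{proof}

\begin{example}
Let $e_{ij}:=e_ie_j^\top\in\R^{4\times4}$. The homogeneous form of \eqref{eq:chain} for $p=2$ is the space $L$ spanned by
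\[
X_0=e_{11}+e_{33}\, ,\qquad X_1=e_{12}+e_{21}\, ,\qquad X_2=e_{22}+e_{34}+e_{43}\, .
\]
Here, $V=\spn\{e_1,e_3\}$. For the chain $V\subset\R^4$, we get $G=\spn\{X_0,X_1,e_{22}\}$ and $\cN=\spn\{e_{21}\}$. This shift corresponds to the direction $x_1$, in which the tight equations of \eqref{eq:chain} are singular. The refinement is $V\subset V+\spn\{e_2\}\subset\R^4$. Now $X_2$ is homogeneous of degree $2$, and $G=L$. A shift has the form $N=\alpha e_{21}+\beta e_{23}+\gamma e_{42}$. Condition \eqref{eq:N} for $Y=X_0$ gives $\beta=0$. For $Y=X_1$, it requires $2\alpha e_{22}+\gamma(e_{14}+e_{41})\in L$, and so $\alpha=\gamma=0$. The second refinement has length $0$.
\end{example}

\section{The Update-and-Stabilize Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} maintains an interior point iterate $Y$, an estimate $Z\in\R^{n\times n}$ of $Q^*$, and an \emph{anchor} $B\in\Sy^n$. Major cycle $k$ uses the tolerance $\tau_k:=2^{-\lceil\sqrt k\rceil}$. This tends to zero more slowly than any geometric sequence, and so it eventually separates the errors of the update steps from the quantities that are truly nonzero.

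After the update, we form a rough estimate $\bar Z$ of $Q^*$ from $Y$. We reset $Z$ to $\bar Z$ if the two are far apart. The subroutine $\Stab$ then returns an improved estimate $Z^+$, a projector $Q_0$ that approximates $Q^*$, and a linear map $\Gamma$. The latter approximates the projector $\Gamma^*$ onto the space of matrices in $L$ that are supported on $V$. The output is $\Gamma(B)$. The anchor is replaced only if the output would not be safely positive definite on the range of $Q_0$.

\begin{algorithm}[htb]
\caption{\textsc{MaxRank}$(L)$}\label{alg:main}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The projector $\Pi$ onto $L^\perp$}
\Output{A sequence converging to a matrix of maximum rank in $\cK$}
$t\gets1/(81n)$ ;\quad $Y\gets I$ ;\quad $Z\gets I$ ;\quad $B\gets I$ ;\;
\For(\tcp*[f]{Major cycle}){$k=1,2,\dots$}{
$(t,Y)\gets\Upd(t,Y)$ ;\;
$\bar Z\gets Y(Y+\tau_k^3I)^{-1}$ ;\;
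\lIf{$\mx{Z-\bar Z}>\tau_k^2$}{$Z\gets\bar Z$ ;}
$(Z^+,Q_0,\Gamma)\gets\Stab(Z,\tau_k)$ ;\;
\lIf{$\Gamma(B)\not\succeq\tau_kQ_0$}{$B\gets Y$ ;}
output $X_k:=\Gamma(B)$ ;\quad $Z\gets Z^+$ ;\;
}
\end{algorithm}

\subsection{The Update subroutine}\label{sec:update}

Let $Y_k$ denote the matrix $Y$ after the $k$th update. The analysis uses two properties.
\begin{enumerate}[label=(U\arabic*),ref=U\arabic*]
\item\label{U1} $Y_k\succ0$, $\tr Y_k\le2n$, and $\|\Pi Y_k\|\le11n\cdot2^{-k/(20n)}$.
\item\label{U2} $Y_k\succeq\frac89X$ for every $X\in\cK$ with $\tr X\le1$.
\end{enumerate}
We obtain them by standard path following. For $Y\succ0$, let
\[
f_t(Y):=\tfrac t2\|\Pi Y\|^2+\tr Y-\log\det Y\, .
\]
The subroutine $\Upd(t,Y)$ multiplies $t$ by $1+1/(10n)$ and performs one Newton step for the new function $f_t$. This takes $O(n^6)$ operations; no logarithms are evaluated.

\begin{lemma}\label{lem:update}
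This subroutine satisfies \eqref{U1} and \eqref{U2}.
\end{lemma}
\begin{proof}
The function $f_t$ is self-concordant. Its gradient at $Y$ is $g=t\Pi Y+I-Y^{-1}$, and its local norm is given by $\|\Delta\|_Y^2=t\|\Pi\Delta\|^2+\|Y^{-1/2}\Delta Y^{-1/2}\|^2$. The Newton decrement $\nu$ is the dual norm of $g$. If $\nu<1$, then a Newton step stays in the domain, and the new decrement is at most $(\nu/(1-\nu))^2$ \cite[Section 4.1]{Nesterov}. Let $a:=t\|\Pi Y\|^2$, and note that the dual norm of $t\Pi Y$ is at most $\sqrt a$.

We claim that $\nu\le1/9$ throughout. Initially, $\nu\le\sqrt a\le1/9$. Whenever $\nu\le1/9$, we have
\[
a+\tr Y-n=\pr gY\le\tfrac19\sqrt{a+n}\le\tfrac19(a+n)\, ,
\]
and hence $a\le5n/4$ and $\tr Y\le2n$. Increasing $t$ can only decrease the dual norm, and it adds $t\Pi Y/(10n)$ to the gradient. The decrement becomes at most $1/9+\sqrt a/(10n)\le1/4$, and the Newton step brings it back to at most $1/9$. After $k$ updates, $t\ge2^{k/(10n)}/(81n)$. Together with $a\le5n/4$, this gives \eqref{U1}.

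For $X\in\cK$ we have $\Pi X=0$, and so $\|X\|_Y\le\pr{Y^{-1}}X$. Thus,
\[
\pr{Y^{-1}}X-\tr X=-\pr gX\le\tfrac19\pr{Y^{-1}}X\, .
\]
If $\tr X\le1$, then $Y^{-1/2}XY^{-1/2}\succeq0$ has trace at most $9/8$. This implies \eqref{U2}.
\end{proof}

\subsection{The Stabilize subroutine}\label{sec:stab}

All subspaces are represented by projectors, and they are computed by the following version of the Gram--Schmidt process.

\paragraph{The Span procedure}
The input is a list of vectors in $\R^n$, $\Sy^n$, or $\R^{n\times n}$, and a tolerance $\tau\ge0$. Start with $P=0$. For each vector $v$ in the list, let $u:=v-Pv$. If $\pr uu>\tau$, we \emph{accept} $v$ and replace $P$ by $P+u\pr u{\cdot}/\pr uu$. Otherwise, we \emph{reject} $v$ and \emph{record} the entries of $u$. The output $P$ is the projector onto the span of the accepted vectors, and their number is its dimension. For $\tau=0$, this is the span of the entire list.

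\paragraph{Computing a refinement}
Given $Q_0,\dots,Q_h$, we carry out Definition~\ref{def:refine} as follows. Below, $X$ and $X'$ run over the standard basis of $\Sy^n$, and $M$ over that of $\R^{n\times n}$.
\begin{enumerate}[label=(R\arabic*),ref=R\arabic*]
\item\label{R1} For $0\le q\le2h$, let $\Lambda_q$ be the identity minus the $\Span$ of the matrices $\Pi X$ and $X-\sum_{p\le q}X^{[p]}$.
\item\label{R2} Let $\Pi_G$ be the $\Span$ of the matrices $(\Lambda_qX)^{[q]}$, $0\le q\le2h$.
\item\label{R3} Let $\Pi_\cN$ be the identity minus the $\Span$ of the matrices $M-\sum_iP_{i+1}MP_i$ and $(X'-\Pi_GX')(\Pi_GX)$.
\item\label{R4} For $i<h$, let $Q'_{i+1}$ be the $\Span$ of the columns of $Q_i$ and of the matrices $P_{i+1}(\Pi_\cN M)P_i$. Let $Q'_0:=Q_0$, and $Q'_{i+1}:=Q_h$ for $i\ge h$. Determine $h'$ from the dimensions.
\end{enumerate}
For $\tau=0$, the maps $\Lambda_q$, $\Pi_G$, $\Pi_\cN$, and $Q'_i$ are the projectors onto $L_q$, $G$, $\cN$, and $F'_i$. For \eqref{R3}, this follows from the identity $\pr S{NY+YN^\top}=2\pr{SY}N$ for $S,Y\in\Sy^n$. For $\tau>0$, the computed subspaces need not be nested, but all steps remain well defined and $h'\le n$. A refinement takes $O(n^8)$ operations; the largest call to $\Span$ is in \eqref{R3}, with $O(n^4)$ vectors of dimension $n^2$.

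\begin{algorithm}[htb]
\caption{$\Stab(Z,\tau)$}\label{alg:stab}
\DontPrintSemicolon
$Q_0\gets\Span$ of the columns of $Z$ ;\quad record the entries of $Z-Q_0$ ;\;
compute $\Lambda_0$ as in \eqref{R1}, and let $\Gamma$ be the map $B\mapsto Q_0(\Lambda_0B)Q_0$ ;\;
\leIf{$Q_0$ has dimension $n$}{$h\gets0$ ;}{$h\gets1$ ; $Q_1\gets I$ ;}
\While{$h>0$ and fewer than $n^2$ refinements have been made}{
refine the chain by \eqref{R1}--\eqref{R4} ;\tcp*{Minor cycle}
}
$\Phi\gets$ the vector of all recorded numbers ;\;
$J\gets$ the Jacobian of $\Phi$ with respect to $Z$, with all accept and reject decisions fixed ;\;
$Z^+\gets Z-(J^\top J)^{-1}J^\top\Phi$, or $Z^+\gets Z$ if $J^\top J$ is singular ;\;
\Return{$(Z^+,Q_0,\Gamma)$}\;
\end{algorithm}

The subroutine is shown in Algorithm~\ref{alg:stab}. Once the decisions in $\Span$ are fixed, the computation of $\Phi$ is a straight-line program of length $O(n^{10})$ in the entries of $Z$ and $\Pi$, with $O(n^8)$ outputs. We obtain $J$ by differentiating each operation with respect to the $n^2$ entries of $Z$. The system with matrix $J^\top J$ is solved by Gaussian elimination without row exchanges; a zero pivot occurs exactly if this positive semidefinite matrix is singular. Altogether, a major cycle takes $O(n^{12})$ operations.

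\section{Analysis}\label{sec:analysis}

By the \emph{exact run} we mean the execution of $\Stab(Q^*,0)$. It appears only in the analysis. Let $\kappa\ge2$ be a number with the following properties.
\begin{enumerate}[label=(K\arabic*),ref=K\arabic*]
\item\label{K1} Theorem~\ref{thm:sturm} holds with $c=\kappa$.
\item\label{K2} Some $X\in\cK$ satisfies $\tr X\le1$ and $X\succeq Q^*/\kappa$.
\item\label{K3} Every nonzero number in the exact run, including inputs and constants, has absolute value in $[1/\kappa,\kappa]$.
\end{enumerate}
Such a number exists for every $L$. Our main result is the following; it is proved in Section~\ref{sec:overall}.

\begin{theorem}\label{thm:main}
Let $L\subseteq\Sy^n$ be any linear subspace, with singularity degree $d$ and with $\kappa$ as above. Each major cycle of Algorithm~\ref{alg:main} takes $O(n^{12})$ operations. There are a matrix $X^*\in\cK$ with range $V$ and an index
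\[
k_0=O\big(n^2\,4^d+n^{24}\log^2\kappa\big)
\]
such that for every $k\ge k_0$, the output $X_k$ is positive semidefinite of rank $r$, and $\|X_k-X^*\|\le2^{-2^{k-k_0}}$.
\end{theorem}

\subsection{Rigidity of the minimal face}\label{sec:rigid}

From now on, $\Phi(Z)$ denotes the vector of recorded numbers obtained on input $Z$ by following the decisions of the exact run. This is a rational map, defined in a neighbourhood of $Q^*$ in $\R^{n\times n}$.

\begin{theorem}\label{thm:rigid}
For every linear subspace $L\subseteq\Sy^n$, we have $\Phi(Q^*)=0$, and the derivative $D\Phi(Q^*)$ is injective.
\end{theorem}
\begin{proof}
The exact run records only zeros. Assume $D\Phi(Q^*)H=0$ for some $H\in\R^{n\times n}$. We show that $H=0$.

Let $\D:=\R[\zeta]/(\zeta^2)$ be the ring of dual numbers. We execute the program for $\Phi$ over $\D$ on the input $Q^*+\zeta H$, with $\Pi$ unchanged and with inner products extended bilinearly. Objects in this execution carry a hat. The real part of each is its value in the exact run, and the coefficient of $\zeta$ is its derivative in the direction $H$. By assumption, all recorded numbers are zero in $\D$.

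\medskip\noindent\emph{Spans over $\D$.}
Consider a call to $\Span$. For an accepted vector, $\pr{\hat u}{\hat u}$ is a unit in $\D$ and $\hat P\hat u=0$. Thus, $\hat P$ remains self-adjoint and idempotent, and its image is the $\D$-span of the accepted vectors. A rejected vector has $\hat u=0$, and so it already lies in this image. Hence,
\begin{equation}\label{eq:Dspan}
\text{the image of each output of \Span\ is the $\D$-span of its entire input list.}
\end{equation}
Let $\hat F_i\subseteq\D^n$ be the image of $\hat Q_i$. The real parts of its elements form $F_i$. The modules $\hat F_i$ are nested at the start. If they are nested before a refinement, then \eqref{R4} and \eqref{eq:Dspan} give
\begin{equation}\label{eq:nested}
\hat F'_i\subseteq\hat F_i\subseteq\hat F'_{i+1}\qquad(i\ge0)\, .
\end{equation}
Therefore, they are nested throughout.

\medskip\noindent\emph{The motion of a chain.}
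Fix one of the chains in the execution. By nestedness, $\hat P_0,\dots,\hat P_h$ and $\hat P_\infty:=I-\hat Q_h$ are symmetric, sum to $I$, and satisfy $\hat P_i\hat P_j=\delta_{ij}\hat P_i$. Writing $\hat P_i=P_i+\zeta\dot P_i$, we get $\sum_i\dot P_i=0$ and $\dot P_iP_j+P_i\dot P_j=\delta_{ij}\dot P_i$. As is usual in perturbation theory \cite{Kato}, let $\Omega:=\sum_i\dot P_iP_i$, where the sum includes $i=\infty$. These identities give
\begin{equation}\label{eq:kato}
\Omega^\top=-\Omega\qquad\text{and}\qquad\dot P_i=\Omega P_i-P_i\Omega\, .
\end{equation}
That is, $R:=I+\zeta\Omega$ satisfies $R^\top R=I$ and $\hat P_i=RP_iR^\top$. In particular,
\[
\hat F_i=\{v+\zeta(\Omega v+w)\mid v,w\in F_i\}\, .
\]
For any subspace $F\supseteq F_i$, it follows that
\begin{equation}\label{eq:equiv}
\hat F_i\subseteq F_i+\zeta F\quad\Longleftrightarrow\quad\Omega F_i\subseteq F\, .
\end{equation}

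\medskip\noindent\emph{The invariant.}
We claim that every chain in the execution satisfies
\begin{equation}\label{eq:inv}
\hat F_i\subseteq F_i+\zeta F_{i+1}\qquad(0\le i\le h)\, ,
\end{equation}
where $F_{h+1}=F_h$ as always. This holds at the start, since $F_1=\R^n$. Assume that it holds for the current chain, so that $\Omega F_i\subseteq F_{i+1}$ for all $i$. Consider the shift
\[
N:=\sum_{i=0}^{h-1}P_{i+1}\Omega P_i\, .
\]
We first show that $N\in\cN$. Let $0\le q\le2h$ and $X\in L_q$. Then $\hat X:=\hat\Lambda_qX$ has the form $X+\zeta X'$. By \eqref{eq:Dspan}, $\hat X$ is orthogonal to all matrices in the list \eqref{R1}. This means that
\[
\Pi\hat X=0\qquad\text{and}\qquad\hat X=\sum_{i+j\le q}\hat P_i\hat X\hat P_j\, .
\]
The first equation gives $X'\in L$. The second says that $R^\top\hat XR\in W_q+\zeta W_q$, and its $\zeta$-part reads
\[
X'-(\Omega X+X\Omega^\top)\in W_q\, .
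\]
Since $\Omega F_i\subseteq F_{i+1}$ for all $i$, the matrix $\Omega X+X\Omega^\top$ lies in $W_{q+1}$, and its component of degree $q+1$ is $NX^{[q]}+X^{[q]}N^\top$. Consequently, $X'\in L_{q+1}$ and
\[
NX^{[q]}+X^{[q]}N^\top=(X')^{[q+1]}\in G\, .
\]
(For $q=2h$, both sides are zero.) The matrices $X^{[q]}$ span $G$, and so $N\in\cN$.

Now $\Omega F_{i-1}\subseteq F_i$ and $\Omega E_i\subseteq F_i+NE_i$. By \eqref{eq:refine}, we get $\Omega F_i\subseteq F'_{i+1}$ for all $i\ge0$. Using \eqref{eq:nested} and \eqref{eq:equiv},
\[
\hat F'_i\subseteq\hat F_i\subseteq F_i+\zeta F'_{i+1}\, .
\]
The real parts of the elements of $\hat F'_i$ lie in $F'_i$, and therefore $\hat F'_i\subseteq F'_i+\zeta F'_{i+1}$. As $F'_{h'+1}=F'_{h'}$, this is \eqref{eq:inv} for the refined chain.

\medskip\noindent\emph{Conclusion.}
By Lemma~\ref{lem:collapse}, the last chain has length $0$. For this chain, \eqref{eq:inv} says that $\Omega V\subseteq V$. A skew-symmetric matrix that preserves $V$ also preserves $V^\perp$, and hence commutes with $P_0=Q^*$. By \eqref{eq:kato}, $\dot P_0=0$, that is, $\hat Q_0=Q^*$. Finally, the recorded matrix $Q^*+\zeta H-\hat Q_0$ is zero, and so $H=0$.
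\end{proof}

\begin{corollary}\label{cor:square}
If $L$ is spanned by rational matrices, then the entries of $Q^*$ extend to a solution with nonsingular Jacobian of a square system of $O(n^{10})$ equations of degree at most two with rational coefficients.
\end{corollary}
\begin{proof}
The coefficients of $\Pi$ are rational. Take the entries of $Z$ as variables. For each operation in the program for $\Phi$, add a variable and its defining equation, writing $z=x/y$ as $zy=x$. By Theorem~\ref{thm:rigid}, some $n^2$ coordinates of $\Phi$ have independent gradients at $Q^*$; set these to zero. All divisors in the exact run are nonzero. Hence, a vector in the kernel of the Jacobian is determined by its $Z$-part, and the last $n^2$ equations force this part to vanish.
\end{proof}

\subsection{Quadratic convergence of the stabilizing steps}\label{sec:local}

Let $T=O(n^{12})$, $T\ge n^2$, be a bound on the number of operations in the exact run, and let
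\[
C:=\kappa^{4T+2}\, .
\]
Note that $C\ge\kappa$ and $C\ge2n^4$. The next lemma also allows errors in the data.

\begin{lemma}\label{lem:local}
Let $\delta:=\mx{Z-Q^*}$, and suppose that the coefficients of $\Pi$ are given with errors at most $\eta\ge0$. If
\[
C\max\{\delta,\eta\}\le\tau<\frac1{2\kappa}\, ,
\]
then $\Stab(Z,\tau)$ makes the same decisions as the exact run, the coefficients of $\Gamma$ and $\Gamma^*$ differ by at most $C\max\{\delta,\eta\}$, and
\[
\mx{Z^+-Q^*}\le C^2\delta^2+C\eta\, .
\]
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:rigid}, $J^\top J$ is nonsingular in the exact run. Consider the straight-line program formed by all arithmetic operations of this run. Evaluate it on \emph{complex} inputs whose entries are within $\rho\le1/C$ of those of $(Q^*,\Pi)$.

Suppose that the operands $x,y$ of some operation are perturbed to $x',y'$ with errors at most $e\le1/(2\kappa)$. By \eqref{K3}, the error is at most $2e$ for a sum or difference, and at most $3\kappa e$ for a product. For a quotient, it is
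\[
\frac{|(x'-x)-(x/y)(y'-y)|}{|y'|}\le2\kappa(1+\kappa)e\, .
\]
All these are at most $\kappa^4e$. By induction, the error after $j\le T$ operations is at most $\kappa^{4j}\rho\le\kappa^{-2}\le1/(2\kappa)$, and no divisor vanishes.

Now take the given inputs, with $\rho=\max\{\delta,\eta\}$. A tested number $\pr uu$ that is zero in the exact run becomes at most $C\rho\le\tau$. One that is nonzero remains at least $1/(2\kappa)>\tau$. The pivots of $J^\top J$ remain nonzero. Thus, the decisions agree. The bound on $\Gamma$ follows as well, since the exact run returns $\Gamma^*$.

Let $\Psi(Z,\Pi)$ denote the output $Z^+$ of the straight-line program. We have shown that the entries of $\Psi-Q^*$ are holomorphic and bounded by $1/2$ on the polydisc of radius $1/C$ around $(Q^*,\Pi)$. Since $\Phi(Q^*)=0$, we have $\Psi(Q^*,\Pi)=Q^*$, and the derivative of $\Psi$ with respect to $Z$ at this point is $I-(J^\top J)^{-1}J^\top J=0$. The Schwarz lemma for a double zero, applied on the complex line through $Q^*$ and $Z$, gives $\mx{\Psi(Z,\Pi)-Q^*}\le(C\delta)^2$. If $\tilde\Pi$ denotes the perturbed data, the Schwarz lemma on the line through $\Pi$ and $\tilde\Pi$ gives $\mx{\Psi(Z,\tilde\Pi)-\Psi(Z,\Pi)}\le C\eta$.
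\end{proof}

\begin{remark}
Fix $0<\tau<1/(2\kappa)$, and let $\delta$ and $\eta>0$ be sufficiently small. By Lemma~\ref{lem:local}, repeated stabilizing steps on the perturbed data recover the projector $Q^*$ of the \emph{unperturbed} instance within $2C\eta$. The dependence on $\eta$ is linear, although Theorem~\ref{thm:sturm} has exponent $2^{-d}$ and the perturbed instance may have a completely different minimal face.
\end{remark}

\subsection{Overall convergence bounds}\label{sec:overall}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cost of a major cycle was bounded in Section~\ref{sec:alg}. Let
\[
k_1:=\Big\lceil\max\{240\,n\,2^d,\ 4+2\log_2C\}^2\Big\rceil\qquad\text{and}\qquad k_0:=4k_1\, .
\]
Then $k_0$ is of the claimed order. Throughout the proof, we consider cycles $k\ge k_1$. Let $e_k:=\dist(Y_k,\cK)$. From \eqref{U1} and \eqref{K1},
\[
e_k\le11n\kappa\cdot2^{-k/(20n2^d)}\le11n\kappa\cdot2^{-12\sqrt k}\, .
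\]
Since $2^{-\sqrt k-1}\le\tau_k\le2^{-\sqrt k}$ and $2^{\sqrt k}\ge16C^2$, we obtain
\begin{equation}\label{eq:small}
\tau_k\le\frac1{16C^2}\qquad\text{and}\qquad e_k\le\tau_k^6\, .
\end{equation}

\medskip\noindent\emph{The rough estimate.}
Let $\tilde Y_k\in\cK$ be the point nearest to $Y_k$; it is supported on $V$. By \eqref{U2} and \eqref{K2}, $Y_k\succeq8Q^*/(9\kappa)$. Hence,
\begin{equation}\label{eq:interior}
\tilde Y_k\succeq\Big(\frac8{9\kappa}-e_k\Big)Q^*\succeq\frac{Q^*}{2\kappa}\, .
\end{equation}
Let $\sigma:=\tau_k^3$ and $\varphi(Y):=Y(Y+\sigma I)^{-1}$. The matrix
\[
\varphi(Y_k)-\varphi(\tilde Y_k)=\sigma(\tilde Y_k+\sigma I)^{-1}(Y_k-\tilde Y_k)(Y_k+\sigma I)^{-1}
\]
has spectral norm at most $e_k/\sigma\le\tau_k^3$. By \eqref{eq:interior}, the spectral norm of $\varphi(\tilde Y_k)-Q^*$ is at most $2\kappa\sigma$. Thus, the estimate $\bar Z_k=\varphi(Y_k)$ satisfies
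\begin{equation}\label{eq:rough}
\mx{\bar Z_k-Q^*}\le(2\kappa+1)\tau_k^3\le\tau_k^2/2\, .
\end{equation}

\medskip\noindent\emph{Convergence to the face.}
Let $Z_k$ be the input of $\Stab$ in cycle $k$, and $\delta_k:=\mx{Z_k-Q^*}$. Whether or not a reset took place, \eqref{eq:rough} gives $\delta_k\le2\tau_k^2$. By \eqref{eq:small},
\begin{equation}\label{eq:basin}
C^2\delta_k\le\tau_k/8\, ,
\end{equation}
and Lemma~\ref{lem:local} applies with $\eta=0$. As $\tau_{k+1}\ge\tau_k/2$, we get
\[
\mx{Z_k^+-Q^*}\le C^2\delta_k^2\le\tau_k^3/4\le\tau_{k+1}^2/2\, .
\]
Combined with \eqref{eq:rough} for $k+1$, this shows that there is no reset in cycle $k+1$. Hence, $C^2\delta_{k+1}\le(C^2\delta_k)^2$ for all $k\ge k_1$. Starting from \eqref{eq:basin},
\begin{equation}\label{eq:quad}
C^2\delta_k\le2^{-2^{k-k_1}}\, .
\end{equation}

\medskip\noindent\emph{The anchor.}
By Lemma~\ref{lem:local}, $Q_0$ has rank $r$. If $r=0$, then $X_k=0$ and we are done, so assume $r>0$. Let $\Gamma_k$ be the map returned in cycle $k$. Every anchor has $\mx B\le2n$, and therefore
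\begin{equation}\label{eq:gamma}
\|\Gamma_k(B)-\Gamma^*(B)\|\le2n^4C\delta_k\le C^2\delta_k\le\tau_k/4\, .
\end{equation}
The matrix $\Gamma_k(B)$ is supported on the range of $Q_0$. Thus, the anchor passes its test exactly if $\lambda_r(\Gamma_k(B))\ge\tau_k$. By \eqref{eq:gamma} and Weyl's inequality, this eigenvalue is within $\tau_k/4$ of $\beta(B):=\lambda_r(\Gamma^*(B))$.

We show that the anchor passes in all cycles $k\ge k_0$. Suppose first that it was replaced by $Y_\ell$ in some cycle $\ell$ with $k_1\le\ell<k_0$. The projector $\Gamma^*$ fixes $\tilde Y_\ell$. By \eqref{eq:interior} and \eqref{eq:small},
\[
\beta(Y_\ell)\ge\frac1{2\kappa}-e_\ell\ge\frac1{4\kappa}\ge2\tau_k
\]
for all $k\ge\ell$, and so this anchor passes all later tests. If there was no such replacement, then the anchor passed in cycle $k_1$, and $\beta(B)\ge\frac34\tau_{k_1}$. For $k\ge k_0$ we have $\tau_k\le\tau_{k_1}/2$. Hence $\beta(B)\ge\frac32\tau_k$, and the anchor passes again.

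Let $B$ be the final anchor, and $X^*:=\Gamma^*(B)$. This matrix belongs to $L$, is supported on $V$, and has $r$ positive eigenvalues. Thus, $X^*\in\cK$ has range $V$. For $k\ge k_0$, the test shows that $X_k$ is positive semidefinite of rank $r$. Finally, \eqref{eq:quad} and \eqref{eq:gamma} give $\|X_k-X^*\|\le2^{-2^{k-k_0}}$.
\end{proof}

\subsection{Minimum-norm points and semidefinite programs}\label{sec:opt}

To pass to optimization without a constraint qualification, we use Ramana's exact dual.

\begin{theorem}[Ramana \cite{Ramana}]\label{thm:ramana}
Given a semidefinite minimization problem, one can write down in polynomially many operations a semidefinite maximization problem of polynomial dimensions with the following properties. Weak duality holds between the two problems. If the first is feasible and bounded, then the second attains its optimum, and the optimal values agree.
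\end{theorem}

\begin{theorem}\label{thm:opt}
Consider an instance of \eqref{eq:P} or of SDP with real data that has an optimal solution. There is a deterministic algorithm, using a number of operations per iteration that is polynomial in the dimensions, whose iterates satisfy \eqref{eq:rate} for an optimal solution $X^*$ of maximum rank and an index $k_0$ depending on the instance.
\end{theorem}
\begin{proof}
Problem \eqref{eq:P} is equivalent to minimizing $\theta$ subject to $X\in\cS$ and
\[
\begin{pmatrix}I&\cA(X)-b\\(\cA(X)-b)^\top&2\theta\end{pmatrix}\succeq0\, .
\]
In both cases we therefore have a semidefinite program whose optimum is attained. Combine its constraints with those of its dual from Theorem~\ref{thm:ramana}, and require the two objective values to be equal. Write the free variables as differences of nonnegative ones, and introduce a slack block for each matrix inequality. We obtain a system
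\[
\mathcal B(\mathbf X)=c\, ,\qquad\mathbf X\succeq0
\]
of polynomial dimensions, in which $X$ is a diagonal block of $\mathbf X$. The $X$-blocks of its solutions are precisely the optimal solutions of the instance. In particular, the system is feasible.

Let $L$ be the space of block diagonal matrices $\operatorname{diag}(\mathbf X,s)$ with $s\in\R$ and $\mathcal B(\mathbf X)=sc$. We compute $\Pi$ by the Gram--Schmidt process and run Algorithm~\ref{alg:main}. Let $\operatorname{diag}(\mathbf X^*,s^*)$ be the limit given by Theorem~\ref{thm:main}. It has the maximum range, and so it dominates a positive multiple of $\operatorname{diag}(\mathbf X,1)$ for every solution $\mathbf X$ of the system. Hence $s^*>0$, and the $X$-block $X^*$ of $\mathbf X^*/s^*$ is an optimal solution of maximum rank.

From each output of Algorithm~\ref{alg:main}, we return the $X$-block divided by the last diagonal entry, or $0$ if this entry is not positive. This map preserves positive semidefiniteness and is Lipschitz near the limit. Its Lipschitz constant is absorbed by increasing $k_0$.
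\end{proof}

\section{Concluding Remarks}\label{sec:concl}

Degeneracy in semidefinite programming can delay fast convergence, but it does not prevent it. Whenever an optimal solution exists, a stabilizing step of polynomial cost eventually doubles the number of correct digits in every cycle. The equations needed for this are found by linear algebra alone.

The main remaining question concerns the initial phase. The factor $4^d$ in Theorem~\ref{thm:main} is due to the update steps, which have to come close to the minimal face on their own. It would be interesting to stabilize on partial information about the face, aiming at a bound polynomial in $n$ and the logarithm of a suitable condition number. Our $\kappa$ depends on the coordinates and on the implementation of $\Stab$. An intrinsic measure, in the role that the circuit imbalance plays in \cite{FKV}, would be preferable. We also have no test that certifies that the initial phase has ended.

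We have not tried to optimize the exponents, and we have not implemented the algorithm. Only $n^2$ of the recorded equations are needed, as the proof of Corollary~\ref{cor:square} shows. Finding them more cheaply would be a first step towards using the stabilizing steps to refine the output of SDP solvers on degenerate instances.

\end{document}
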